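# A Short Derivation of the Elliptically Optimal Confidence Interval: Six Cases from Two Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elliptically optimal (EO) confidence interval for the difference of two binomial proportions is the range of $p_1-p_2$ over the part of a score ellipse that lies in the unit square. Mohammed (2026) obtained its endpoints in closed form, in six cases. We give a short, self-contained proof of the full theorem. The interval is a sublevel set of a convex function made of three quadratic pieces. At the two points where the pieces meet, the least-favourable variance takes the same value $s^2$. It follows that, for unequal sample sizes, the endpoints lie on the same pieces as $\hat p-zs$ and $\hat p+zs$, and the six cases are the six ways of placing two ordered points in three intervals. For equal sample sizes both endpoints lie on the middle piece. No inequality involving the endpoint formulae has to be solved, and no radicand has to be checked for sign.

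**Keywords:** Wilson score interval, Difference of proportions, Least-favourable variance, Convexity

## 1 Introduction

A confidence interval for the difference of two binomial proportions must allow for a variance that the difference does not determine. With one sample this problem is absent: Wilson (1927) evaluated the variance at the hypothesised proportion and solved a quadratic inequality. With two samples a hypothesised difference leaves a whole segment of parameter pairs, and the variance changes along it.

Several remedies are in use. Miettinen and Nurminen (1985) select a point of the segment by constrained maximum likelihood, while Newcombe (1998) combines two one-sample Wilson intervals. A third remedy is to select the point of largest variance. This idea goes back to Peskun (1993), and was extended to linear combinations of proportions by Martín Andrés et al. (2012).[^1]

Our subject is the main theorem of Mohammed (2026, Theorem 1). That paper defines the EO interval by projecting an elliptical region, shows that this amounts to maximising the variance, and tabulates the endpoints for all sample sizes, observations and confidence levels. Its proof, the only one of the six-case table known to us, starts from the extrema over the unrestricted ellipse and determines when they are admissible. Those extrema contain square roots that depend on both the data and the critical value, and most of the labour goes into removing them.

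We keep the reduction to one variable, which we prove afresh, but locate the endpoints before computing them. The defining inequality changes form at two fixed points, and evaluating it there shows on which side of these points each endpoint lies. An endpoint so located is a real root of a known quadratic, and its formula follows.

Section 2 states the optimisation problem and Section 3 solves it. Section 4 recovers the coverage formula, Section 5 compares the two proofs, and Section 6 concludes. The proofs, in Appendix A, use no result from the papers cited.

[^1]: We have not had access to the full texts of these two papers. No novelty is claimed here for maximising the variance or for any of the endpoint formulae.

## 2 The quadratic inequality for two proportions

Fix sample sizes $n_1,n_2>0$, a critical value $z>0$ and an observed difference $\hat p=\hat p_1-\hat p_2\in[-1,1]$. Put

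$$
V(p_1,p_2)=\frac{p_1(1-p_1)}{n_1}+\frac{p_2(1-p_2)}{n_2},
$$

$$
\Omega_\square=\bigl\{(p_1,p_2)\in[0,1]^2:\ (p_1-p_2-\hat p)^2\le z^2V(p_1,p_2)\bigr\}.
$$

The EO interval is $[L,U]$, where

$$
L=\min_{\Omega_\square}\,(p_1-p_2),\qquad U=\max_{\Omega_\square}\,(p_1-p_2). \tag{1}
$$

The set $\Omega_\square$ is compact. Since $V\ge0$ on the square, it contains every point of the square with difference $\hat p$. Both extrema therefore exist, and

$$
-1\le L\le\hat p\le U\le1. \tag{2}
$$

We write

$$
m=\min(n_1,n_2),\qquad M=\max(n_1,n_2),\qquad S=m+M,\qquad h=\frac{S}{2M}\in\left(\tfrac12,1\right].
$$

In Mohammed (2026), $m$, $M$ and $h$ are denoted by $n_\blacktriangledown$, $n_\blacktriangle$ and $\hat p_\square$. The points $\pm h$ cut the real line into three closed *pieces*,

$$
J_1=[h,\infty),\qquad J_2=(-\infty,-h],\qquad J_3=[-h,h].
$$

## 3 The endpoints of the elliptically optimal interval

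### 3.1 A reduction to one variable

With $x_+=\max(x,0)$, define for every real $t$

$$
V^*(t)=\frac{S}{4mM}-\frac{t^2}{S}-\frac{M}{mS}\bigl(|t|-h\bigr)_+^2,
\qquad
f(t)=(t-\hat p)^2-z^2V^*(t). \tag{3}
$$

On $[-1,1]$ the function $V^*$ is the profiled variance of Mohammed (2026, Lemma 2), written as a single expression.

**Lemma 1.** *We have $V^*(t)=|t|(1-|t|)/m$ for $|t|\ge h$. The set of values of $p_1-p_2$ on $\Omega_\square$ is $\{t\in\mathbb R:f(t)\le0\}$.*

*Proof.* Given in Appendix A.i. ∎

By (3), $f$ is a quadratic with positive leading coefficient plus a positive multiple of the differentiable convex function $(|t|-h)_+^2$. So $f$ is differentiable and strictly convex on $\mathbb R$. By Lemma 1 its sublevel set $\{f\le0\}$ is then $[L,U]$, and consequently

$$
f(L)=f(U)=0,\qquad f<0\ \text{on }(L,U),\qquad f>0\ \text{outside }[L,U]. \tag{4}
$$

### 3.2 The bounds on the three pieces

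**Definition 1.** Taking the minus sign for $L_i$ and the plus sign for $U_i$, set

$$
\begin{aligned}
L_1,U_1&=\frac{2m\hat p+z^2\mp z\sqrt{z^2+4m\hat p(1-\hat p)}}{2(m+z^2)},\\[1ex]
L_2,U_2&=\frac{2m\hat p-z^2\mp z\sqrt{z^2-4m\hat p(1+\hat p)}}{2(m+z^2)},\\[1ex]
L_3,U_3&=\frac{2S\hat p\mp z\sqrt{S\,\Xi/(mM)}}{2(S+z^2)},
\qquad \Xi=S(S+z^2)-4mM\hat p^2 .
\end{aligned}
$$

Which of these formulae gives an endpoint depends only on the piece that contains it.

**Proposition 1.** *If $L\in J_i$ then $L=L_i$, and if $U\in J_i$ then $U=U_i$. In particular, the bound so identified is real.*

*Proof.* Given in Appendix A.ii. ∎

### 3.3 The main theorem

It remains to find the pieces that contain $L$ and $U$. By Lemma 1, $V^*(h)=V^*(-h)=s^2$, where

$$
s=\sqrt{\frac{h(1-h)}{m}}=\frac{\sqrt{M^2-m^2}}{2M\sqrt m}. \tag{5}
$$

Consider the interval that would result from using $s$ as a constant standard error. Its endpoints are

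$$
a=\hat p-zs,\qquad b=\hat p+zs .
$$

The two evaluations on which the proof rests are

$$
f(c)=(c-\hat p)^2-z^2s^2=(c-a)(c-b)\qquad\text{for }c=\pm h. \tag{6}
$$

Thus $[L,U]$ contains either of the points $\pm h$ exactly when $[a,b]$ does. Both intervals also contain $\hat p$, which leads to the following rule.

**Lemma 2.** *Let $m<M$. If $a\in J_i$ then $L\in J_i$, and if $b\in J_i$ then $U\in J_i$.*

*Proof.* Given in Appendix A.iii. ∎

Lemma 2 and Proposition 1 already determine the interval. The theorem restates them in terms of the values of $z$ at which $a$ or $b$ meets one of the points $\pm h$:

$$
R_1=\frac{\sqrt m\,\bigl|\,2M|\hat p|-S\,\bigr|}{\sqrt{M^2-m^2}},
\qquad
R_2=\frac{\sqrt m\,\bigl(2M|\hat p|+S\bigr)}{\sqrt{M^2-m^2}}. \tag{7}
$$

When $m=M$ these are read with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 1** (Mohammed 2026). *For all $n_1,n_2>0$, the solution of (1) is given by Table 1. Each pair $(\hat p,z)\in[-1,1]\times(0,\infty)$ belongs to exactly one of the six cases, and the two bounds listed for that case are real.*

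**Table 1.** The EO interval in the six cases.

| Case | $[L,U]$ | Condition on $\hat p$ | Condition on $z$ |
|:-:|:-:|:-:|:-:|
| 1 | $[L_1,U_1]$ | $h<\hat p\le1$ | $0<z\le R_1$ |
| 2 | $[L_2,U_1]$ | $-1\le\hat p\le1$ | $z\ge R_2$ |
| 3 | $[L_2,U_2]$ | $-1\le\hat p<-h$ | $0<z\le R_1$ |
| 4 | $[L_2,U_3]$ | $-1\le\hat p\le-h$ | $R_1<z<R_2$ |
| | | or $-h<\hat p<0$ | $R_1\le z<R_2$ |
| 5 | $[L_3,U_1]$ | $0<\hat p<h$ | $R_1\le z<R_2$ |
| | | or $h\le\hat p\le1$ | $R_1<z<R_2$ |
| 6 | $[L_3,U_3]$ | $-h<\hat p<h$ | $0<z<R_1$ |

*Proof.* Given in Appendix A.iv. ∎

**Remark 1.** The interval can be computed without the table. For $n_1=60$, $n_2=30$, $z=1.96$ and $\hat p=0.7$, we have $h=0.75$ and $zs\approx0.155$. Then $a\approx0.545$ lies in $J_3$ and $b\approx0.855$ lies in $J_1$, so the interval is $[L_3,U_1]\approx[0.508,\,0.833]$.

## 4 Coverage of the interval

Lemma 1 and its proof also give the coverage result of Mohammed (2026, Theorem 2), by the argument used there. Let $\Phi$ be the standard normal distribution function.

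**Corollary 1.** *Let $(p_1,p_2)\in(0,1)^2$, $p=p_1-p_2$, $V=V(p_1,p_2)$ and $\mathcal R=\sqrt{V^*(p)/V}$. Then $\mathcal R\ge1$. Under the approximation $\hat p\sim N(p,V)$, the EO interval covers $p$ with probability $2\Phi(z\mathcal R)-1$. This exceeds the probability that $(p_1,p_2)\in\Omega_\square$ by $2[\Phi(z\mathcal R)-\Phi(z)]$. Moreover, for $|p|\le h$,*

$$
V^*(p)-V=\frac{\bigl[n_2(p_1-\frac12)+n_1(p_2-\frac12)\bigr]^2}{n_1n_2(n_1+n_2)} .
$$

*Proof.* Given in Appendix A.v. ∎

## 5 Comparison and discussion

The profiled variance, the convexity of $f$ and the description of the bounds as roots of three quadratics all appear in Mohammed (2026). So does the sum-of-squares identity (8) below, which that paper uses for its coverage analysis. Applying this identity at the start gives the single expression (3), from which convexity and differentiability can be read off.

The principal difference lies in the selection of the bounds. The original switching rule (Lemma 3 of that paper) compares $L_3$ and $U_3$ with $\pm h$. Converting it into Table 1 occupies Appendices A.xii and A.xiii there, and involves three steps that are not needed here.

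1. **Removing the radicals.** The comparisons are squared, and a polynomial of degree four in $z$ is factorised to produce $R_1$ and $R_2$. Here the comparisons involve $\hat p\pm zs$ and are linear in $\hat p$ and $z$. The thresholds are the distances from $\hat p$ to $\pm h$, in units of $s$.
2. **Restoring the signs.** The information lost in squaring is recovered by separate arguments for $|\hat p|\le h$, $\hat p>h$ and $\hat p<-h$. Here no comparison is squared.
3. **Controlling the radicands.** Two further polynomial calculations determine the signs of the outer radicands in the relevant regions. Here a bound is real because it equals $L$ or $U$.

Identity (6) and the short sign comparison in Lemma 2 replace this analysis.

## 6 Conclusions

The six-case formula for the EO interval follows from completing one square and evaluating a convex function at two points. For unequal sample sizes it reduces to one rule: the lower bound is $L_i$ when $\hat p-zs\in J_i$, and the upper bound is $U_j$ when $\hat p+zs\in J_j$. The pieces are closed, so either formula may be used when one of these points equals $\pm h$. For equal sample sizes the interval is always $[L_3,U_3]$.

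## Appendix A Proofs

### A.i Proof of Lemma 1

The map $(p_1,p_2)\mapsto(1-p_2,1-p_1)$ preserves the square and the difference, and interchanges the roles of $n_1$ and $n_2$ in $V$. We may therefore assume $n_1=M$ and $n_2=m$. Put $u=p_1-\frac12$, $v=\frac12-p_2$ and $t=u+v=p_1-p_2$. Completing the square gives

$$
V=\frac{S}{4mM}-\frac{u^2}{M}-\frac{v^2}{m}
=\frac{S}{4mM}-\frac{t^2}{S}-\frac{(Mv-mu)^2}{mMS}, \tag{8}
$$

where $Mv-mu=M(t-2hu)$.

Fix $t\in\mathbb R$ and let $p_1$ range over $[0,1]$, for the moment with no constraint on $p_2=p_1-t$. Then $2hu$ ranges over $[-h,h]$, so the least value of $|t-2hu|$ is $(|t|-h)_+$. By (8) the greatest value of $V$ is $V^*(t)$, and it is attained at

$$
(1,\,1-t)\ \text{ if }t\in J_1,\qquad
(0,\,-t)\ \text{ if }t\in J_2,\qquad
\Bigl(\tfrac12+\tfrac{Mt}{S},\ \tfrac12-\tfrac{mt}{S}\Bigr)\ \text{ if }t\in J_3 .
$$

Evaluating $V$ at the first two points gives $V^*(t)=|t|(1-|t|)/m$ for $|t|\ge h$.

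If $|t|\le1$, the maximiser lies in the square; for the third point this holds because $m|t|/S\le M|t|/S\le\frac12$. Hence some point of $\Omega_\square$ has difference $t$ exactly when $(t-\hat p)^2\le z^2V^*(t)$, that is, when $f(t)\le0$. If $|t|>1$, no point of the square has difference $t$, and $f(t)>0$ because $V^*(t)<0$. ∎

### A.ii Proof of Proposition 1

By (3) and Lemma 1, $f$ agrees on $J_i$ with the quadratic $q_i$ given by

$$
\begin{aligned}
m\,q_1(t)&=(m+z^2)t^2-(2m\hat p+z^2)t+m\hat p^2,\\
m\,q_2(t)&=(m+z^2)t^2-(2m\hat p-z^2)t+m\hat p^2,\\
S\,q_3(t)&=(S+z^2)t^2-2S\hat p\,t+S\hat p^2-z^2S^2/(4mM).
\end{aligned}
$$

Definition 1 is the quadratic formula for the roots of these polynomials. Since $f$ is differentiable and $J_i$ has positive length, we also have $f'=q_i'$ on $J_i$, endpoints included.

By (4), $f'(L)\le0\le f'(U)$. If $U\in J_i$, then $q_i(U)=0$ and $q_i'(U)\ge0$. So $U$ is a real root of $q_i$ at or to the right of its vertex, which means $U=U_i$. If $L\in J_i$, then $q_i(L)=0$ and $q_i'(L)\le0$, so $L=L_i$. ∎

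### A.iii Proof of Lemma 2

Since $m<M$, we have $s>0$ and $a<\hat p<b$. Let $c\in\{-h,h\}$.

If $c\le\hat p$, then $c<b$ and, by (2), $c\le U$. If $c>\hat p$, then $c$ exceeds both $a$ and $L$. In that case the sign of $f(c)$ (negative, zero or positive) is that of $c-b$ by (6), and that of $c-U$ by (4). In both cases,

$$
b\ge c\ \Rightarrow\ U\ge c,\qquad b\le c\ \Rightarrow\ U\le c .
$$

Each $J_i$ is defined by inequalities of these two kinds, so $b\in J_i$ implies $U\in J_i$.

The lower endpoint is the mirror image. If $c\ge\hat p$, then $c>a$ and $c\ge L$. If $c<\hat p$, then $a-c$ and $L-c$ both have the sign of $f(c)$. Hence $a\in J_i$ implies $L\in J_i$. ∎

### A.iv Proof of Theorem 1

*Unequal sample sizes.* By (5) and (7),

$$
sR_1=\bigl|\,|\hat p|-h\,\bigr|,\qquad sR_2=|\hat p|+h .
$$

Multiplying the conditions on $z$ in Table 1 by $s$ shows that each case implies the inequality in the second column below. The third column rewrites it in terms of $a=\hat p-zs$ and $b=\hat p+zs$.

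| Case | Inequality | Position of $a$ and $b$ | Pieces containing $a,b$ |
|:-:|:-:|:-:|:-:|
| 1 | $zs\le\hat p-h$ | $h\le a<b$ | $J_1,J_1$ |
| 2 | $zs\ge h+\lvert\hat p\rvert$ | $a\le-h,\ h\le b$ | $J_2,J_1$ |
| 3 | $zs\le-\hat p-h$ | $a<b\le-h$ | $J_2,J_2$ |
| 4 | $\lvert\hat p+h\rvert\le zs<h-\hat p$ | $a\le-h\le b<h$ | $J_2,J_3$ |
| 5 | $\lvert\hat p-h\rvert\le zs<h+\hat p$ | $-h<a\le h\le b$ | $J_3,J_1$ |
| 6 | $zs<h-\lvert\hat p\rvert$ | $-h<a<b<h$ | $J_3,J_3$ |

Lemma 2 and Proposition 1 now give the bounds in Table 1 and show that they are real.

To see that the cases partition the domain, fix $\hat p$. We have $0\le R_1\le R_2$, with $R_1=0$ exactly when $|\hat p|=h$, and $R_1=R_2$ exactly when $\hat p=0$. Case 2 takes $z\in[R_2,\infty)$, and the other cases divide $(0,R_2)$ as follows, where "4 or 5" is decided by the sign of $\hat p$.

- If $|\hat p|\ge h$, case 4 or 5 takes $(R_1,R_2)$. The remainder $(0,R_1]$ is case 1 if $\hat p>h$, is case 3 if $\hat p<-h$, and is empty otherwise.
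- If $|\hat p|<h$, case 6 takes $(0,R_1)$. The remainder $[R_1,R_2)$ is case 4 or 5 if $\hat p\ne0$, and is empty otherwise.

*Equal sample sizes.* Here $h=1$ and $R_2=\infty$, while $R_1=\infty$ for $|\hat p|<1$ and $R_1=0$ for $|\hat p|=1$. So for every $z>0$ exactly one case applies: case 6 if $|\hat p|<1$, case 5 if $\hat p=1$, and case 4 if $\hat p=-1$. By (2), both $L$ and $U$ lie in $J_3=[-1,1]$. Also by (2), $U=1\in J_1$ when $\hat p=1$, and $L=-1\in J_2$ when $\hat p=-1$. Proposition 1 gives the stated bounds, and their reality, in all three cases. ∎

### A.v Proof of Corollary 1

Appendix A.i shows that $V\le V^*(p)$, so $\mathcal R\ge1$. By Lemma 1, whose proof does not use $|\hat p|\le1$, the value $p$ is covered exactly when $|\hat p-p|\le z\mathcal R\sqrt V$. By definition, $(p_1,p_2)\in\Omega_\square$ exactly when $|\hat p-p|\le z\sqrt V$. Under $\hat p\sim N(p,V)$ these events have probabilities $2\Phi(z\mathcal R)-1$ and $2\Phi(z)-1$. Finally, for $|p|\le h$, subtracting (8) from the formula for $V^*$ in (3) leaves $(Mv-mu)^2/(mMS)$. This is the stated expression, which is unchanged by the relabelling made in Appendix A.i. ∎
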